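\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\simi}{\operatorname{sim}}
\newcommand{\lest}{\le_{\mathrm{st}}}

\title{A Kraft inequality for the maxima in the NT-Xent loss bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ågren's upper bound for the NT-Xent loss contains, for each anchor, its largest similarity $s_i$ to the rest of the mini-batch. This paper shows that these maxima share a single budget. In every dimension $d\ge2$ we prove $\sum_i 1/\Lambda(\hat s_i)\le 1$, where $\Lambda$ is Levenshtein's bound for spherical codes and $\hat s_i$ is $s_i$ rounded up to an explicit sequence of thresholds. The sequence may start anywhere, so Levenshtein's bound is a special case, and every code attaining it gives equality. Without rounding, the sum is at most $1+2\log(1+d/2)$ for every batch size. An inequality of the same form follows for the losses of the individual anchors.
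\end{abstract}

\section{Introduction}
Contrastive methods such as SimCLR \cite{chen} place representations on a sphere and push unrelated samples apart. The room available for this has been studied through uniform distributions \cite{wang}, regular simplices \cite{koromilas} and, for classifiers, spherical codes \cite{alcala}. Ågren \cite{agren} bounded the NT-Xent loss, and with it the average positive similarity, by replacing each normalizing sum with its largest term. This produces one maximum $s_i$ for every anchor. We ask how these maxima constrain each other: if some anchors are well separated from the batch, how much room is left for the others?

The classical bounds of Delsarte, Goethals and Seidel \cite{dgs} and Levenshtein \cite{lev} treat one threshold at a time. In $\mathbb R^8$ they say that at most $16$ anchors have $s_i\le0$, at most $72$ have $s_i\le1/\sqrt{10}$, and at most $240$ have $s_i\le1/2$. The present paper shows that such constraints add up. If $n_1,n_2,n_3$ count the maxima in $[-1,0]$, $(0,1/\sqrt{10}]$ and $(1/\sqrt{10},1/2]$, then
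\[
\frac{n_1}{16}+\frac{n_2}{72}+\frac{n_3}{240}\le1 .
\]
Theorem \ref{thm:main} gives inequalities of this kind in every dimension, with infinitely many thresholds at once. They have the form of Kraft's inequality for prefix codes \cite{kraft}, and they refine Levenshtein's bound as the LYM inequality \cite{lubell} refines Sperner's theorem.

Two earlier works are closest. Fejes Tóth \cite{fejes} bounded the total area of caps on the sphere in $\mathbb R^3$ when no cap contains the centre of another. This is our constraint for $d=3$, and his bound is asymptotically sharp there. De Laat, Oliveira and Vallentin \cite{laat} introduced matrix-valued kernels for packings of caps of several sizes and optimized them numerically. We use a kernel of that general type, given explicitly for all dimensions and degrees. We are not aware of an earlier version of Levenshtein's bound in which each point has its own threshold.

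\section{The SimCLR framework}
Only three features of the framework \cite{chen} are needed.
\begin{itemize}
\item Each of $N\ge2$ datapoints is augmented twice, which gives a mini-batch of $2N$ views.
\item An encoder and a projection head map the views to $\mathbb R^d$, where $d\ge2$. After normalization they are unit vectors $z_1,\dots,z_{2N}$, and $(z_i,z_{N+i})$ is the $i$th positive pair. No assumption is made about the networks.
\item The loss depends on the similarities $\simi(z_i,z_k)=z_i\cdot z_k$ and on a temperature $\tau>0$.
\end{itemize}

\section{The NT-Xent loss}
The loss of anchor $i\le N$ and the loss of the batch are
\begin{equation}\label{eq:loss}
\mathcal L_i=-\log\frac{\exp(\simi(z_i,z_{N+i})/\tau)}{\sum_{k\ne i}\exp(\simi(z_i,z_k)/\tau)},
\qquad \mathcal L=\frac1N\sum_{i=1}^N\mathcal L_i .
\end{equation}
For any list of unit vectors, write $s_i=\max_{k\ne i}\simi(z_i,z_k)$. The denominator in \eqref{eq:loss} is at most $2Ne^{s_i/\tau}$, which gives the bound of \cite{agren}:
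\begin{equation}\label{eq:agren}
\frac1N\sum_{i=1}^N\simi(z_i,z_{N+i})\le\tau\log(2N)-\tau\mathcal L+\frac1N\sum_{i=1}^N s_i .
\end{equation}
The maximum printed in \cite{agren} also includes $k=i$, which makes it equal to $1$. We exclude that index, as the loss does. The numbers $s_i$ do not depend on the pairing, so we study them for arbitrary unit vectors $z_1,\dots,z_n$.

\section{The Levenshtein bound}
This section recalls Levenshtein's construction \cite{lev} in a form that treats odd and even degrees together.

\paragraph{Positive definite polynomials.}
Let $\mu$ denote the uniform probability measure on the sphere, and also the law of $t=z\cdot z'$ for fixed $z$ and uniform $z'$. Let $P_l$ be the orthogonal polynomials of this law with $P_l(1)=1$, and let $h_l$ be the dimension of the spherical harmonics of degree $l$. A polynomial $f$ has the expansion
\[
f=\sum_l h_l\widehat f(l)P_l,\qquad \widehat f(l)=\int fP_l\,d\mu .
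\]
The \emph{multipliers} $\widehat f(l)$ are the eigenvalues of the kernel $f(z\cdot z')$ on $L^2(\mu)$. Write $f\preceq g$ if $\widehat f(l)\le\widehat g(l)$ for all $l$. Then $f\succeq0$ exactly when its kernel is positive semidefinite, and this property is preserved under products \cite{schoenberg}.

Let $S_k$ be the Gegenbauer polynomial $C_k^{(d/2)}$, with $S_{-1}=0$, and put $H_k=S_k(1)=\binom{k+d-1}{d-1}$. We use the standard identities
\begin{equation}\label{eq:S}
S_k=\sum_{l\le k,\ l\equiv k}h_lP_l,\qquad
tS_k=\beta_kS_{k+1}+(1-\beta_k)S_{k-1},\qquad \beta_k=\frac{k+1}{2k+d}.
\end{equation}
All congruences are modulo $2$. Note that $\beta_k$ is nondecreasing.

\paragraph{The half-angle variable.}
Put $y=\sqrt{(1+t)/2}$ and
\[
R_{2k}=S_k+S_{k-1},\qquad R_{2k+1}=2yS_k,\qquad D_m=R_m(1),\qquad u_m=R_m/D_m .
\]
We regard $u_m$ as a polynomial in $y$. The numbers $D_{2k}=H_k+H_{k-1}$ and $D_{2k+1}=2H_k$ are the design bounds of \cite{dgs}. They satisfy
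\begin{equation}\label{eq:Dratio}
\frac{D_m}{D_{m-1}}=1+\frac{d-1}{m}\quad(m\text{ even}),\qquad
\frac{D_m}{D_{m-1}}=1+\frac{d-1}{m+d-2}\quad(m\text{ odd}).
\end{equation}
Equation \eqref{eq:S} gives
\begin{equation}\label{eq:rec}
yR_m=\alpha_mR_{m+1}+(1-\alpha_m)R_{m-1},\qquad yu_m=p_mu_{m+1}+q_mu_{m-1},
\end{equation}
where $\alpha_{2k}=1/2$, $\alpha_{2k+1}=\beta_k$, $q_m=1-p_m$, and
\begin{equation}\label{eq:p}
p_m=\frac12\Big(1+\frac{d-1}{m+d-1}\Big)\quad(m\text{ even}),\qquad
p_m=\frac12\Big(1+\frac{1}{m+d-1}\Big)\quad(m\text{ odd}).
\end{equation}
Thus the $u_m$ are orthogonal polynomials. Their zeros interlace, and $u_{m+1}/u_m$ increases to the right of the zeros of $u_m$. As functions of $t$, $u_{2k}$ and $u_{2k+1}/y$ are Jacobi polynomials with parameters $(\frac{d-1}2,\frac{d-3}2)$ and $(\frac{d-1}2,\frac{d-1}2)$.

Put $U_j=p_jp_{j+1}$ and $V_j=q_jq_{j-1}$, with $V_0=V_1=0$. Applying \eqref{eq:rec} twice gives
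\begin{equation}\label{eq:two}
y^2u_j=U_ju_{j+2}+(1-U_j-V_j)u_j+V_ju_{j-2}.
\end{equation}
Define $\pi_0=1$ and $\pi_{j+1}=\pi_jp_j/q_{j+1}$, so that $\pi_jU_j=\pi_{j+2}V_{j+2}$. Telescoping \eqref{eq:two} gives the Christoffel--Darboux formula
\begin{equation}\label{eq:CD}
(y^2-v^2)\sum_{i\le j,\ i\equiv j}\pi_iu_i(v)u_i(y)
=\pi_jU_j\big(u_j(v)u_{j+2}(y)-u_{j+2}(v)u_j(y)\big).
\end{equation}

\paragraph{The bound.}
Let $t_m$ be the value of $t$ at the largest zero of $u_m$. Then $t_1=-1$, $t_2=-1/d$, $t_3=0$, and $t_m$ increases to $1$. The intervals $I_m=(t_{m-1},t_m]$ with $m\ge2$ partition $(-1,1)$. For $s\in I_m$, put $v=\sqrt{(1+s)/2}$ and
\begin{equation}\label{eq:Lev}
\kappa=\kappa(s)=-\frac{u_m(v)}{u_{m-2}(v)},\qquad
\frac1{\Lambda(s)}=\frac1{1+\kappa}\Big(\frac1{D_m}+\frac{\kappa}{D_{m-2}}\Big).
\end{equation}
By \eqref{eq:rec}, $\kappa$ decreases from $q_{m-1}/p_{m-1}$ to $0$ across $I_m$, so $\Lambda$ increases from $D_{m-1}$ to $D_m$.

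On the set $\mathcal J=\{j:0\le j\le m-2,\ j\equiv m\}$, define probabilities $\omega_j$ proportional to $\pi_ju_j(v)>0$. Put
\begin{equation}\label{eq:f}
B_{j,m}=u_jR_m,\qquad \theta=\frac1{1+\kappa D_m/D_{m-2}},\qquad
f_s=\sum_{j\in\mathcal J}\omega_j\big(\theta B_{j,m}+(1-\theta)B_{j,m-2}\big).
\end{equation}
When $j\equiv m$, the product $B_{j,m}$ is a polynomial in $t$, and hence so is $f_s$.

\begin{lemma}\label{lem:basic}
We have $f_s\le0$ on $[-1,s]$, $f_s(1)=\Lambda(s)$, $\widehat f_s(0)=1$, and $0\le\widehat f_s(l)\le1$ for all $l$.
\end{lemma}
\begin{proof}
With $G=\sum_j\omega_ju_j$ we have $f_s=\theta D_m(u_m+\kappa u_{m-2})G$. This gives $f_s(1)=\Lambda(s)$. By \eqref{eq:CD} with $j=m-2$, it also shows that $f_s$ is a positive multiple of $(t-s)G^2$.

It remains to check the claims about multipliers for each $B$ in \eqref{eq:f}. For $a\le b$,
\begin{equation}\label{eq:factor}
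B_{2a,2b}=u_{2a}\cdot R_{2b},\qquad
B_{2a+1,2b+1}=\frac{S_a}{H_a}\cdot(1+t)S_b=\frac{S_a}{H_a}\cdot\big(\beta_bR_{2b+2}+(1-\beta_b)R_{2b}\big).
\end{equation}
In both cases the first factor $A$ has degree $a$ and satisfies $A\succeq0$ and $A(1)=1$. Hence $AP_l$ is a convex combination of $P_0,\dots,P_{a+l}$. The multipliers of the second factor lie in $[0,1]$ and equal $1$ up to degree $b$. Integrating the second factor against $AP_l$ proves the claims.
\end{proof}

Up to scale, $f_s$ is Levenshtein's polynomial. His bound states that $n\le\Lambda(s)$ if $s_i\le s$ for all $i$.

\section{The comparison between thresholds}
To use several thresholds together, we will show that $f_s\preceq f_{s'}$ for suitable $s<s'$. We compare first the products $B_{j,m}$ and then the weights $\omega_j$. Write $\lest$ for stochastic order. If the ratio of two probability mass functions is nondecreasing, with the value $+\infty$ allowed, then the law in the numerator is stochastically larger.

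\begin{lemma}\label{lem:T}
Let $T_{a,b}=S_aS_b/H_a$. If $0\le a\le b$, then $T_{a,b}\preceq T_{a+1,b+1}$.
\end{lemma}
\begin{proof}
Put $\nu=d/2\ge1$. Dougall's formula \cite[Theorem 6.8.2]{aar} states that
\[
S_aS_b=\sum_{r=0}^a\frac{(k+\nu)\,k!}{(2\nu)_k}\cdot
\frac{(\nu)_{a-r}(\nu)_{b-r}}{(a-r)!\,(b-r)!}\cdot
\frac{(\nu)_r(2\nu)_g}{r!\,(\nu)_{g+1}}\;S_k,
\]
where $k=a+b-2r$, $g=a+b-r$, and $(\cdot)_r$ is the rising factorial. By \eqref{eq:factor} and the argument after it, $(1+t)S_k$ and $(1+t)T_{a,b}$ have mean $1$. So the coefficients of $T_{a,b}$ in the basis $(S_k)$ form a probability law on $\{b-a,b-a+2,\dots,a+b\}$. By \eqref{eq:S}, $\widehat T_{a,b}(l)$ is the probability of $k\ge l$ when $l\equiv a+b$, and is zero otherwise.

Passing from $(a,b)$ to $(a+1,b+1)$ adds an atom at the top of the support. At each old value of $k$ it raises $r$ and $g$ by one. Up to a factor independent of $k$, the probability is therefore multiplied by
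\[
\Big(1+\frac{\nu-1}{r+1}\Big)\Big(1+\frac{\nu-1}{g+\nu+1}\Big).
\]
As $k$ increases, the numbers $r+1<g+\nu+1$ move apart while their sum stays fixed. The function $x\mapsto\log(1+(\nu-1)/x)$ is convex, so the product is nondecreasing in $k$. Hence the new law is stochastically larger.
\end{proof}

\begin{lemma}\label{lem:B}
If $0\le j\le m$ and $j\equiv m$, then
\begin{itemize}
\item[(a)] $B_{j,m}\preceq B_{j,m+2}$;
\item[(b)] $B_{j,m}\preceq p_jB_{j+1,m+1}+q_jB_{j-1,m+1}$;
\item[(c)] $B_{j,m}\preceq B_{j+1,m+1}$.
\end{itemize}
Here and below, terms with a negative index are zero.
\end{lemma}
\begin{proof}
The second factors in \eqref{eq:factor} increase with $b$ in the order $\preceq$, which gives (a). By \eqref{eq:rec}, the right side of (b) equals
\[
yu_jR_{m+1}=\alpha_{m+1}B_{j,m+2}+(1-\alpha_{m+1})B_{j,m},
\]
so (b) follows from (a).

For (c), let $a\le b$ and $\gamma_a=a/(2a+d-1)$. Expanding the product gives
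\begin{equation}\label{eq:expand}
B_{2a,2b}=(1-\gamma_a)(T_{a,b}+T_{a,b-1})+\gamma_a(T_{a-1,b-1}+T_{a-1,b}).
\end{equation}
Apply Lemma \ref{lem:T} to the last two terms. Since $\gamma_a\le\beta_b$ and $T_{a,b-1}\preceq T_{a,b+1}$, we get
\[
B_{2a,2b}\preceq T_{a,b}+(1-\beta_b)T_{a,b-1}+\beta_bT_{a,b+1}=(1+t)T_{a,b}=B_{2a+1,2b+1}.
\]
This is (c) for even $j$.

For odd $j$, put $M(\gamma)=(1-\gamma)T_{a+1,b}+\gamma T_{a,b+1}$. By \eqref{eq:expand} and Lemma \ref{lem:T},
\[
B_{2a+2,2b+2}\succeq T_{a,b}+M(\gamma_{a+1}),
\]
so it suffices to prove $tT_{a,b}\preceq M(\gamma_{a+1})$. Let $\delta=a/(2a+d)$, and note that $\delta\le\gamma_{a+1}\le\beta_b$. The recurrence for $tS_a$ and Lemma \ref{lem:T} give
\[
tT_{a,b}=(1-\delta)T_{a+1,b}+\delta T_{a-1,b}\preceq M(\delta).
\]
If $a=b$, then $T_{a+1,b}=(H_a/H_{a+1})T_{a,b+1}\preceq T_{a,b+1}$, so $M(\delta)\preceq M(\gamma_{a+1})$. If $a<b$, the recurrence for $tS_b$ also gives
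\[
tT_{a,b}=(1-\beta_b)T_{a,b-1}+\beta_bT_{a,b+1}\preceq M(\beta_b),
\]
and $M(\gamma_{a+1})$ is a convex combination of $M(\delta)$ and $M(\beta_b)$.
\end{proof}

Lemma \ref{lem:B} allows the index $j$ to move up at most as fast as $m$. The next lemma shows that the weights respect this limit. Primes denote the quantities attached to $s'$.

\begin{lemma}\label{lem:weights}
Let $h\in\{1,2\}$, $s\in I_m$ and $s'\in I_{m+h}$, with $\kappa(s)=\kappa(s')$. If $J$ and $J'$ have laws $\omega$ and $\omega'$, then $J'\lest J+h$.
\end{lemma}
\begin{proof}
Monotonicity in $j$ will always refer to steps $j\mapsto j+2$. Along such steps, \eqref{eq:p} shows that $p_j$ is decreasing and log-convex, while $q_j$ is increasing and log-concave. Hence $U_j$ decreases and $V_j$ increases. Also, of the two ratios
\[
\eta_j=\frac{U_{j+h}}{U_j}=\prod_{i=0}^{h-1}\frac{p_{j+i+2}}{p_{j+i}}\le1,\qquad
\rho_j=\frac{V_{j+h+2}}{V_{j+2}}=\prod_{i=0}^{h-1}\frac{q_{j+i+3}}{q_{j+i+1}}\ge1,
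\]
the first is nondecreasing and the second is nonincreasing.

Put $\lambda=1-v^2$ and $x_j=u_{j+2}(v)/u_j(v)$ for $j\in\mathcal J$. Then $x_{m-2}=-\kappa$, and $x_j>0$ for $j<m-2$. Equation \eqref{eq:two} reads
\[
U_j(1-x_j)=\lambda+V_j(1/x_{j-2}-1),
\]
where the last term is absent at the smallest index. By induction, $x_j<1$ and $x_j$ is nonincreasing. Put $X_j=\lambda x_j/(1-x_j)$ for $j<m-2$, and $X_{m-2}=0$. This sequence is nonnegative and nonincreasing. Therefore
\[
E_j=\lambda'-\eta_j\lambda+(\rho_j-\eta_j)X_j
\]
is nonincreasing on $\mathcal J$.

Let $W_j=\Pr(J\le j)$ and $W'_j=\Pr(J'\le j)$. For $j\in\mathcal J$ define
\[
\zeta_j=\omega_j/W_j,\qquad \tilde\zeta_j=\omega'_{j+h}/W'_{j+h},\qquad \phi(\zeta)=\zeta/(1-\zeta).
\]
Setting $y=1$ in \eqref{eq:CD} gives $\lambda W_j=U_j\omega_j(1-x_j)$. For $j<m-2$ we have $U_j\omega_jx_j=V_{j+2}\omega_{j+2}$ and $\omega_{j+2}/W_j=\phi(\zeta_{j+2})$. It follows that $X_j=V_{j+2}\phi(\zeta_{j+2})$ for these $j$, and that
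\[
U_j\zeta_j=\lambda+V_{j+2}\phi(\zeta_{j+2})\quad(j<m-2),\qquad
(1+\kappa)U_{m-2}\zeta_{m-2}=\lambda .
\]
The $\tilde\zeta_j$ satisfy the same equations with $\lambda',U_{j+h},V_{j+h+2}$ in place of $\lambda,U_j,V_{j+2}$. Subtracting $\eta_j$ times the equation for $\zeta_j$ from the equation for $\tilde\zeta_j$ gives
\begin{equation}\label{eq:diff}
\begin{aligned}
U_{j+h}(\tilde\zeta_j-\zeta_j)&=E_j+V_{j+h+2}\big(\phi(\tilde\zeta_{j+2})-\phi(\zeta_{j+2})\big)&&(j<m-2),\\
(1+\kappa)U_{j+h}(\tilde\zeta_j-\zeta_j)&=E_j&&(j=m-2).
\end{aligned}
\end{equation}

Suppose that $\tilde\zeta_j>\zeta_j$ for some $j$, and take the largest such $j$. Then \eqref{eq:diff} forces $E_j>0$, so $E_i>0$ for all $i\le j$ in $\mathcal J$. Downward induction in \eqref{eq:diff} now gives $\tilde\zeta_i>\zeta_i$ for all these $i$. This is impossible at the smallest index, where $\zeta_i=1$. Hence $\tilde\zeta_j\le\zeta_j$ throughout. For every $j\in\mathcal J$ we conclude that
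\[
W'_{j+h}=\prod_{i\in\mathcal J,\ i>j}(1-\tilde\zeta_i)\ge\prod_{i\in\mathcal J,\ i>j}(1-\zeta_i)=W_j. \qedhere
\]
\end{proof}

Call an increasing sequence of thresholds a \emph{ladder} if it has one of the following two forms.
\begin{itemize}
\item The \emph{endpoint ladder} is $t_2,t_3,t_4,\dots$.
\item The \emph{ladder from $s$}, for any $s\in I_m$, consists of the points of $I_m,I_{m+2},I_{m+4},\dots$ at which $\kappa$ equals $\kappa(s)$. Each of these intervals contains exactly one such point, because $q_{m-1}/p_{m-1}$ increases when $m$ increases by $2$.
\end{itemize}

\begin{lemma}\label{lem:mono}
If $s<s'$ are consecutive terms of a ladder, then $f_s\preceq f_{s'}$.
\end{lemma}
\begin{proof}
Let $s\in I_m$. The ratio $u_j(v')/u_j(v)$ increases with $j$ for $0\le j\le m-1$, since each $u_{j+1}/u_j$ with $j\le m-2$ is positive and increasing on $[v,1]$.

Suppose first that $s'\in I_{m+2}$. The increasing ratio gives $J\lest J'$, and Lemma \ref{lem:weights} gives $J'\lest J+2$. So $W'_j=W_j-c_j\omega_j$ with $c_j\in[0,1]$ for every $j\in\mathcal J$. In other words, $\omega'$ is obtained from $\omega$ by moving a fraction $c_j$ of the mass at $j$ to $j+2$. For $k\in\{m-2,m\}$, part (a) of Lemma \ref{lem:B} and two applications of part (c) give
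\[
B_{j,k}\preceq(1-c_j)B_{j,k+2}+c_jB_{j+2,k+2}.
\]
Averaging yields $f_s\preceq\sum_j\omega'_j(\theta B_{j,m+2}+(1-\theta)B_{j,m})$. By \eqref{eq:Dratio}, $D_{m+2}/D_m\le D_m/D_{m-2}$, so $\theta\le\theta'$. Part (a) now gives $f_s\preceq f_{s'}$.

Suppose next that $s=t_m$ and $s'=t_{m+1}$, so that $\theta=\theta'=1$. Let $J^*$ equal $J+1$ with probability $p_J$, and $J-1$ otherwise. Since $u_m(v)=0$, for $j\le m-1$ with $j\equiv m-1$ we have
\[
\Pr(J^*=j)\ \propto\ \pi_j\big(q_ju_{j-1}(v)+p_ju_{j+1}(v)\big)=v\,\pi_ju_j(v).
\]
The increasing ratio gives $J^*\lest J'$, and Lemma \ref{lem:weights} gives $J'\lest J+1$. So $W'_{j-1}=W_{j-2}+c_j\omega_j$ with $c_j\in[0,q_j]$ for every $j\in\mathcal J$. Thus $\omega'$ is obtained by moving a fraction $c_j$ of the mass at $j$ to $j-1$ and the rest to $j+1$. A convex combination of parts (b) and (c) of Lemma \ref{lem:B} gives
\[
B_{j,m}\preceq(1-c_j)B_{j+1,m+1}+c_jB_{j-1,m+1}.
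\]
Averaging over $\omega$ completes the proof.
\end{proof}

\section{The Kraft inequality}
Each pair of points can now be tested with the polynomial of the smaller of its two thresholds.

\begin{theorem}\label{thm:main}
Let $d\ge2$, and let $z_1,\dots,z_n$ be unit vectors in $\mathbb R^d$. Let $\hat s_1,\dots,\hat s_n$ be terms of one ladder such that $\simi(z_i,z_k)\le\hat s_i$ whenever $k\ne i$. Then
\begin{equation}\label{eq:main}
\sum_{i=1}^n\frac1{\Lambda(\hat s_i)}\ \le\ \mu\Big(\bigcup_{i=1}^n\{z:\simi(z,z_i)>\hat s_i\}\Big)\ \le\ 1 .
\end{equation}
\end{theorem}
\begin{proof}
Let $\sigma_1<\dots<\sigma_K$ be the distinct values among the $\hat s_i$. Put $F_0=1$ and $F_r=f_{\sigma_r}$. By Lemmas \ref{lem:basic} and \ref{lem:mono}, $F_0\preceq F_1\preceq\dots\preceq F_K$. Let $\Omega$ be the complement of the union in \eqref{eq:main}, and put
\[
w_i=\frac1{\Lambda(\hat s_i)},\qquad
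\mu_r=\mu|_\Omega+\sum_{i:\ \hat s_i\ge\sigma_r}w_i\delta_{z_i},\qquad
Z=\mu(\Omega)+\sum_iw_i .
\]
Positive semidefiniteness gives
\[
\sum_{r=1}^K\iint(F_r-F_{r-1})(z\cdot z')\,d\mu_r(z)\,d\mu_r(z')\ge0 .
\]
For each pair of points the sum over $r$ telescopes, and the inequality becomes
\[
Z^2\le\sum_{i,k}w_iw_kf_{\min(\hat s_i,\hat s_k)}(z_i\cdot z_k)
+2\sum_iw_i\int_\Omega f_{\hat s_i}(z_i\cdot z)\,d\mu(z)
+\iint_{\Omega\times\Omega}F_K(z\cdot z')\,d\mu\,d\mu .
\]
The terms with $i\ne k$ are nonpositive, because $z_i\cdot z_k\le\min(\hat s_i,\hat s_k)$. The diagonal terms sum to $\sum_iw_i$. The middle sum is nonpositive by the definition of $\Omega$. The last term is at most $\mu(\Omega)$, because the eigenvalues of the kernel $F_K$ are at most $1$. Hence $Z^2\le Z$, and $Z\le1$ is the claim.
\end{proof}

Taking the ladder from $s$ and all $\hat s_i=s$ recovers Levenshtein's bound at every $s$. Equality holds in \eqref{eq:main} for every code attaining that bound. These include the regular simplex, the cross-polytope, and the minimal vectors of the $E_8$ and Leech lattices \cite{lev}.

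For the endpoint ladder, let $D(s)=D_m$, where $m\ge2$ is the least index with $s\le t_m$, and let $D(s)=\infty$ for $s\ge1$. After discarding points with $s_i=1$, the theorem shows that the maxima of every mini-batch satisfy
\begin{equation}\label{eq:kraft}
\sum_i\frac1{D(s_i)}\le1 .
\end{equation}
For $d=8$ we have $(t_3,t_5,t_7)=(0,1/\sqrt{10},1/2)$ and $(D_3,D_5,D_7)=(16,72,240)$, which gives the example in the introduction.

The rounding can be removed at a cost that does not depend on the batch size. For comparison, applying Levenshtein's bound to the $i$ smallest maxima for each $i$ gives only $\sum_i1/\Lambda(s_i)\le\sum_{i\le n}1/i$.

\begin{corollary}\label{cor:unrounded}
Let $z_1,\dots,z_n$ be distinct unit vectors, with $n\ge3$, and let $s_i\in I_{m_i}$. Then
\[
\sum_i\frac{m_i}{m_i+d-1}\cdot\frac1{\Lambda(s_i)}\le1
\qquad\text{and}\qquad
\sum_i\frac1{\Lambda(s_i)}\le1+2\log\Big(1+\frac d2\Big).
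\]
\end{corollary}
\begin{proof}
The first claim follows from \eqref{eq:kraft}, \eqref{eq:Dratio} and $\Lambda(s_i)\ge D_{m_i-1}$.

For the second, put $\xi_i=\kappa(s_i)/(1+\kappa(s_i))\in[0,1/2)$ and $\psi_m(\xi)=(1-\xi)/D_m+\xi/D_{m-2}$. Since $D_m/D_{m-2}\le d+1$, we have $\psi_m'(\xi)\le\psi_m(\xi)/(\xi+1/d)$. Therefore
\[
\frac1{\Lambda(s_i)}=\psi_{m_i}(\xi_i)\le\frac1{D_{m_i}}+\int_0^{\xi_i}\frac{\psi_{m_i}(\xi)}{\xi+1/d}\,\mathrm d\xi .
\]
Fix $\xi$, and consider the points with $\xi_i\ge\xi$ and a given parity of $m_i$. Round each $s_i$ up to the point of $I_{m_i}$ where $\kappa=\xi/(1-\xi)$. These thresholds lie on one ladder, so Theorem \ref{thm:main} gives $\sum\psi_{m_i}(\xi)\le1$ over these points. Summing the last display over $i$, and using \eqref{eq:kraft} for its first term, gives the bound $1+2\int_0^{1/2}\mathrm d\xi/(\xi+1/d)$.
\end{proof}

We now return to the loss. The individual losses share the same budget, whatever the encoder.

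\begin{corollary}\label{cor:loss}
For every mini-batch and every $\tau>0$,
\[
\sum_{i=1}^N\frac1{D\big(\simi(z_i,z_{N+i})+\tau\log(e^{\mathcal L_i}-1)\big)}\le1 .
\]
In particular, $\sum_{i=1}^N1/D\big(1+\tau\log(e^{\mathcal L_i}-1)\big)\le1$.
\end{corollary}
\begin{proof}
By \eqref{eq:loss},
\[
e^{\mathcal L_i}-1=\sum_{k\ne i,\,N+i}\exp\big((\simi(z_i,z_k)-\simi(z_i,z_{N+i}))/\tau\big).
\]
So the $i$th argument of $D$ is at least $\simi(z_i,z_k)$ for every $k\le N$ with $k\ne i$. Apply \eqref{eq:kraft} to $z_1,\dots,z_N$, and use that $D$ is nondecreasing.
\end{proof}

Finally, the budget limits how small the last term of \eqref{eq:agren} can be.

\begin{corollary}\label{cor:mean}
Fix $d\ge4$. Let $\jmath$ be the first positive zero of the Bessel function of order $(d-1)/2$, and put $C_d=2\jmath^{\,d-1}/(d-1)!$. As $N\to\infty$, uniformly over mini-batches,
\[
\frac1N\sum_{i=1}^Ns_i\ge1-\Big(\frac12+o(1)\Big)\Big(\frac{C_d}N\Big)^{2/(d-1)} .
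\]
\end{corollary}
\begin{proof}
The extreme zeros of Jacobi polynomials satisfy $(m/2)\arccos t_m\to\jmath$ \cite[Theorem 8.1.2]{szego}. Also $D_m\sim2(m/2)^{d-1}/(d-1)!$. Hence $\vartheta^{d-1}D(\cos\vartheta)\to C_d$ as $\vartheta\downarrow0$.

Put $\vartheta_i=\arccos s_i$ and fix $\varepsilon>0$. By \eqref{eq:kraft} there is $\vartheta_*>0$, depending only on $d$ and $\varepsilon$, such that $\sum_{\vartheta_i<\vartheta_*}\vartheta_i^{d-1}\le C_d+\varepsilon$. At most $D(\cos\vartheta_*)$ other indices remain. The inequality $1-s_i\le\vartheta_i^2/2$ and Hölder's inequality give
\[
\frac1N\sum_{i=1}^N(1-s_i)\le\frac12\Big(\frac{C_d+\varepsilon}N\Big)^{2/(d-1)}+\frac{2D(\cos\vartheta_*)}N .
\]
The last term is of lower order because $d\ge4$.
\end{proof}

This is the constant that Levenshtein's bound gives for the largest of the $s_i$. Applying his bound to the sorted maxima one at a time would lose a factor $(d-1)/(d-3)$ in the average of $1-s_i$.

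\section{Final remarks}
Inequality \eqref{eq:main} answers the question of how the maxima in \eqref{eq:agren} compete. An anchor whose similarities are all at most $\hat s_i$ uses a share $1/\Lambda(\hat s_i)$ of the sphere, and that share is unavailable to anchors at the other thresholds of the ladder. The condition is necessary and is not claimed to be sufficient. Even at one threshold, Levenshtein's bound can often be improved by semidefinite programming \cite{bv}.

We have not decided whether $\sum_i1/\Lambda(s_i)\le1$ holds with no rounding at all. Corollary \ref{cor:unrounded} is what we can prove in that direction. The argument above does not extend unchanged, because the full family $(f_s)$ is not monotone. At $s=-1/d$ we have $f_s=1+dt$, whereas the limit from the right is $(1+t)(1+dt)/2$, whose multiplier at $l=1$ is smaller.

\section{Acknowledgments}
The maxima studied here come from Ågren's bound \cite{agren}. The polynomials $f_s$ are Levenshtein's \cite{lev}, and the use of positive definite kernels follows \cite{dgs,laat}. Weighting each point by the reciprocal of its own bound is familiar from the LYM and Caro--Wei inequalities. The proof of Lemma \ref{lem:weights} is a discrete form of Sturm's comparison argument.

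\end{document}
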